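\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The entropy of bosonic networks with given degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the uniform ensemble of multigraphs with a given degree sequence,
the fixed-degree counterpart of the bosonic graph of Park and Newman.  When
self-edges are allowed, we prove that one explicit formula gives the entropy
for every degree sequence, with an error polylogarithmic in the number of
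edges.  We also prove that edge multiplicities obey Bose--Einstein statistics,
up to a vanishing additive error in their distribution functions, except among
polylogarithmically many vertices of highest degree.  Both results hold
without self-edges if the two largest degrees are equal.  Under an explicit
condition that excludes condensation, we find the number of multigraphs with
relative error tending to zero, with or without self-edges.  This includes the
asymptotic formula conjectured by McKay and McLeod for regular multigraphs of
intermediate degree.
\end{abstract}
\maketitle

\section{Introduction}
A network whose degrees have been measured can be modeled in two ways.  One
can ask that the degrees be right on average, or that they be right exactly.
Park and Newman~\cite{PN04} solved the first problem by maximizing entropy.
They found that, if vertices may be joined by more than one edge, the edges
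behave as an ideal Bose gas.  The multiplicities of different pairs are
independent geometric variables, and their means can diverge in a manner
reminiscent of Bose--Einstein condensation.  The model has since become a
standard one for weighted networks~\cite{GL09}.  Park and Newman also noted
that even a single exact constraint leads to an integral with no closed form
in general, and they did not pursue such ensembles.

In an ordinary gas little is lost by this choice, since fixing the particle
number has a negligible effect on the entropy.  A network, however, has one
constraint for each of its $n$ vertices, and the two ensembles are not
equivalent~\cite{GHR18,ZG20}.  Two basic questions about the bosonic graph
therefore remain.  How many multigraphs have exactly the given degrees?  And
does a typical one still obey Bose--Einstein statistics?

The first question has a long history.  Bender and Canfield~\cite{BC78}
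answered it for bounded degrees, and Greenhill and McKay~\cite{GM13} for
degrees $\mathrm{o}(N^{1/3})$, where $N$ is the degree sum.  McKay and
McLeod~\cite{MM12} treated regular multigraphs of degree at least a constant
times $n/\ln n$, and conjectured that their formula holds for all degrees.
More is known about the bipartite analogue, the counting of contingency
tables.  There is an asymptotic formula for dense, smooth margins~\cite{BH12},
and there are now randomized approximation algorithms~\cite{OAI26,CL26}.  There
are also explicit bounds valid for all margins~\cite{Bar09,BLP23,LY26}, but
these lose a factor for every vertex and in general fix the entropy only to
within $\Ord(n\ln N)$.  For simple graphs the situation is similar, with
precise formulas for nearly regular degrees~\cite{LW24} and much coarser bounds
in general~\cite{Meh26}.

The second question was posed for tables by Barvinok~\cite{Bar10}, who found
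condensation in the maximum-entropy table.  Dittmer, Lyu, and Pak~\cite{DLP20}
established the transition in the uniform ensemble for certain margins taking
two values.  Lyu and Mukherjee~\cite{LM24} obtained geometric limit laws for
tame margins, where there is no condensate.

In this paper we address both questions for undirected multigraphs.  With
self-edges allowed, we find the entropy for every degree sequence to within a
fixed power of $\ln N$.  Thus if the degrees are polynomial in~$n$, the error
is polylogarithmic in~$n$, whether the network is sparse, dense, heavy-tailed,
or condensed.  In the same generality we show that appreciable departures from
Bose--Einstein statistics are confined to polylogarithmically many vertices.
Away from condensation we find the count itself asymptotically, with or without
self-edges.

Our main tool is a Hubbard--Stratonovich transform, the device that Park and
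Newman applied to the 2-star model.  The identity it produces here is not new.
It is the Gaussian form of the formulas of Diaconis and Gamburd~\cite{DG04}
that count integer matrices by moments of characteristic polynomials; see also
Ref.~\cite{NPS23}.  Related integrals have been used to count simple
graphs~\cite{Kaw23,EH24}.  Our contribution is to control the integral uniformly
in the degrees, and to deal with a condensate by a small change to the model.
The last part of the argument uses switchings in the manner of
McKay~\cite{McK85}.

\section{Bosonic graphs with fixed degrees}
\label{model}
Let $d_1\ge\dots\ge d_n\ge1$ be integers with even sum~$N$, and put
$\lambda=\ln N$.  Let $\Omega_+(d)$ be the number of multigraphs on the
vertices $1,\dots,n$ with these degrees.  Parallel edges are indistinguishable,
and a self-edge adds two to the degree.  Let $\Omega_-(d)$ be the number with
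no self-edges.  We write $\sigma_{ij}$ for the number of edges between $i$
and~$j$, and we use the functions
\begin{equation}
f(q)=-\ln(1-q),\qquad z(q)=\frac{q}{1-q},\qquad v(q)=\frac{q}{(1-q)^2}.
\end{equation}
The last two are the mean and variance of the geometric law $(1-q)q^k$,
$k\ge0$.

The function
\begin{equation}
\Psi(x)=-\sum_j d_j\ln x_j+\frac12\sum_{j,l}f(x_jx_l),\qquad x\in(0,1)^n,
\end{equation}
is strictly convex in the variables $\ln x_j$ and diverges at the boundary.
Its minimizer is the unique solution of
\begin{equation}
\sum_{l=1}^n z(x_jx_l)=d_j,\qquad j=1,\dots,n.
\label{fug}
\end{equation}
These are the equations for the fugacities of the bosonic graph~\cite{PN04},
except that the term $l=j$ is counted once.  This is halfway between forbidding
and allowing self-edges, and serves for both cases.  From now on $x$ denotes
this solution, so that $x_1\ge\dots\ge x_n$.

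Write $[w^d]$ for the coefficient of $w^d$, and let
$h_d(x)=[w^d]\prod_l(1-x_lw)^{-1}$ be the complete symmetric polynomial.  Our
estimates of the two counts are
\begin{equation}
W_+=\prod_{i<j}(1-x_ix_j)\prod_j h_{d_j}(x),\qquad
W_-=\prod_{i\le j}(1-x_ix_j)\prod_j h_{d_j}(x).
\label{W}
\end{equation}
The distance from condensation is measured by
\begin{equation}
\nu=\sum_l x_l\biggl(\frac{1-x_1}{1-x_1x_l}\biggr)^2.
\end{equation}
When $x_1$ is close to~1, this is roughly the number of pairs among which the
variance of the largest degree is shared.

There is also a correction due to fluctuations.  Let $g_1,g_2,\dots$ be
independent standard normal variables, and for $|w|<1$ put
\begin{equation}
G(w)=\sum_{k\ge1}\frac{g_kw^k}{\sqrt k},\qquad B(w)=\pm\tfrac12 f(w^2),
\end{equation}
the sign being that of~$\Omega_\pm$.  Note that $\E\,G(w)G(w')=f(ww')$.  With
$F=G+B$, define
\begin{equation}
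\alpha_j=x_jF'(x_j),\quad \beta_j=x_j^2F''(x_j),\quad
V_j=\sum_l v(x_jx_l),\quad U_j=\sum_l v(x_jx_l)\,z(x_jx_l),
\label{UV}
\end{equation}
and
\begin{equation}
Q_j=\frac{U_j\alpha_j}{V_j^2}-\frac{\beta_j+\alpha_j^2}{2V_j},\qquad
I_\pm=\E\exp\sum_jQ_j.
\label{Q}
\end{equation}
This is an elementary Gaussian integral.  If $\xi_j=\alpha_j/\sqrt{V_j}$ and
$\sum_jQ_j=Y-\frac12|\xi|^2$, then
\begin{equation}
I_\pm=\det(1+\Sigma)^{-1/2}
\exp\bigl[\E Y+\tfrac12\mathrm{Var}\,Y-\tfrac12\mu^T(1+\Sigma)^{-1}\mu\bigr],
\end{equation}
where $\Sigma_{jl}=v(x_jx_l)/\sqrt{V_jV_l}$ and
$\mu=\E\xi+\mathrm{Cov}(\xi,Y)$.

We can now state our results.  The exponent $K$ and all implied constants are
absolute.

\begin{theorem}
\label{sharp}
If $\nu\ge\lambda^{140}$ then, for either sign,
\begin{equation}
\Omega_\pm(d)=2W_\pm I_\pm\bigl[1+\Ord(\lambda^{70}\nu^{-1/2})\bigr].
\end{equation}
\end{theorem}

\begin{theorem}
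\label{all}
For every degree sequence,
\begin{equation}
\ln\Omega_+(d)=\ln W_++\Ord(\lambda^K).
\end{equation}
The same holds for $\Omega_-$ and $W_-$ if $d_1=d_2$.
\end{theorem}

\begin{theorem}
\label{local}
Let $d$ be any degree sequence, and choose $\sigma$ uniformly among the
multigraphs counted by $\Omega_+(d)$.  For all $i<j$ and $m\ge1$,
\begin{equation}
\Pr(\sigma_{ij}\ge m)=(x_ix_j)^m+\Ord(\lambda^Kj^{-1/13}).
\end{equation}
The same holds without self-edges if $d_1=d_2$.
\end{theorem}

The last two theorems are informative when $n$ exceeds a fixed power of
$\ln N$.  Some restriction is needed when self-edges are forbidden, since
$\Omega_-(d)=0$ if $d_1>N/2$.

\section{Simple examples}
We look at some special cases before giving the proofs.  We will use two lower
bounds on $\nu$, which are verified in Sec.~\ref{setup}:
\begin{equation}
\nu\ge\tfrac12(1-x_1)^2\sqrt n,\qquad
\nu\ge\tfrac18\sqrt j\quad\mbox{if $d_1=d_j$.}
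\label{nulower}
\end{equation}

\subsection{Regular graphs}
Let every degree equal~$d$, and forbid self-edges.  Put $z=d/n$ and
$v=z(1+z)$, so that $V_j=nv$ and $U_j=nvz$.  Differentiating $B$ and the
covariance of~$G$ gives $\alpha_j=-z+X_1$ and $\beta_j=z-2v+2zX_1+X_2$, where
$X_1$ and $X_2$ are independent centered normal variables with variances $v$
and~$2v^2$.  It follows that $I_-=2^{-1/2}\exp[3/(4+4z)]$.

With $s(t)=(t+d)\ln(t+d)-t\ln t-d\ln d$, Eq.~\eqref{W} reads
\begin{equation}
\ln W_-=n\ln\binom{n+d-2}{d}-\frac n2s(n)-\frac n2s'(n)+ns'(n-1).
\end{equation}
Expanding about $n-1$, the last three terms sum to
$-\frac n2s(n-1)+3z/(4+4z)+\Ord(1/n)$.  Theorem~\ref{sharp} therefore gives
\begin{equation}
\Omega_-\sim\sqrt2\,\e^{3/4}\binom{n+d-2}{d}^n
\biggl[\frac{a^a}{(1+a)^{1+a}}\biggr]^{\binom n2},\qquad a=\frac d{n-1},
\end{equation}
as $n\to\infty$, uniformly for $1\le d\le n^2$ with $nd$ even.  This is the
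asymptotic formula of McKay and McLeod~\cite{MM12}.  Our range overlaps theirs,
so the formula holds for all degrees.

\subsection{Broad degree distributions and condensates}
Suppose $N$ is polynomial in~$n$.  By Eq.~\eqref{nulower}, the error in
Theorem~\ref{sharp} tends to zero whenever the largest mean multiplicity
$z(x_1^2)$ is at most~$n^{1/5}$.  It also tends to zero whenever the largest
degree is shared by at least $\lambda^{281}$ vertices, whatever the other
degrees may be.

At the opposite extreme, take a fixed number $n$ of vertices with common degree
$d\to\infty$.  The geometric law gives the impossible event $\sigma_{ij}>d$ a
probability tending to~$\e^{-n}$.  Thus Bose--Einstein statistics can really
fail when $j$ is bounded, and the exceptional pairs in Theorem~\ref{local}
cannot be removed altogether.

\section{General degree sequences}
\label{general}
Throughout the proofs $c$ and $C$ denote positive absolute constants that may
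change from line to line.  We assume that $N$ is large, since the finitely many
remaining degree sequences can be absorbed into the implied constants.

\subsection{Extra self-edges}
\label{setup}
For later use we give vertex $j$ an additional $L_j\ge0$ species of self-edge.
The count becomes
\begin{equation}
\widetilde\Omega(d)=[w_1^{d_1}\cdots w_n^{d_n}]\,
\exp\Bigl\{\tfrac12\sum_{j,l}f(w_jw_l)+\sum_j\bigl[B(w_j)+L_jf(w_j^2)\bigr]\Bigr\}.
\label{padded}
\end{equation}
Let $y$ minimize $\Psi(y)+\sum_jL_jf(y_j^2)$, and put $p_k=\sum_jy_j^k$ and
$p=p_1$.  In the whole of Sec.~\ref{general} we assume that $L_j\le p$ for
all~$j$.  Taking every $L_j=0$ gives $\widetilde\Omega=\Omega_\pm$ and $y=x$.

The mean field acting on vertex $j$ is
\begin{equation}
A_j(w)=\sum_lf(y_lw)+L_jf(w^2),
\end{equation}
and the equations for $y$ say that $y_jA_j'(y_j)=d_j$.  We define
\begin{equation}
V_j=\sum_lv(y_jy_l)+4L_jv(y_j^2),\qquad \nu_j=\frac{V_j}{v(y_j)},\qquad
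\eps_j=\frac{z(y_j)^2}{V_j}=\frac{y_j}{\nu_j}.
\end{equation}
Since $z(y_jy_l)\le d_j\le N$, we have $1-y_j\ge1/(4N)$ and
$d_j\le V_j\le4N^2$.  The identity
$v(y_jy_l)/v(y_j)=y_l(1-y_j)^2/(1-y_jy_l)^2$ gives
\begin{equation}
(1-y_j)^2p\le\nu_j\le2p,\qquad \nu_j\ge\frac14\sum_{l:\,y_l\ge y_j}y_l.
\label{nub}
\end{equation}
In particular the vertex with the $k$th largest fugacity has $\eps_j\le4/k$,
so that
\begin{equation}
\sum_j\eps_j=\Ord(\lambda).
\label{sumeps}
\end{equation}
This bound is the reason that the error does not grow in proportion to~$n$.

If $y_j\le\frac12$ then $1\le d_j\le4py_j$.  Thus
$y_j\ge\min(\frac12,\frac1{4p})$ for all~$j$, whence
\begin{equation}
p\ge\tfrac12\sqrt n,\qquad \eps_j\ge1/(8N^2).
\label{pb}
\end{equation}
When every $L_j=0$, the quantity $\nu_j$ is nondecreasing in~$j$ and
$\nu_1=\nu$.  In that case Eqs.~\eqref{nub} and~\eqref{pb} give
$\nu_j\ge\sqrt j/8$, on treating $x_j\le\frac12$ and $x_j>\frac12$ separately.
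Equation~\eqref{nulower} follows.

\subsection{The Hubbard--Stratonovich transform}
The function
\begin{equation}
\phi_j(t)=\exp\bigl[A_j(y_j\e^{\ii t})-A_j(y_j)-\ii d_jt\bigr]
\end{equation}
is the characteristic function of an integer variable with mean zero and
variance~$V_j$.  Let $P_j$ be the probability that this variable vanishes, and
define the complex average
\begin{equation}
\av{u}_j=\frac1{2\pi P_j}\int_{-\pi}^\pi u(t)\,\phi_j(t)\>\dd t.
\end{equation}
By a \textit{field} we mean a function $F$ analytic in the unit disc with real
Taylor coefficients.  For a field $F$ and an integer~$b$, put
\begin{equation}
\Delta_j(t)=F(y_j\e^{\ii t})-F(y_j),\qquad
R_j^b(F)=\av{\e^{\Delta_j(t)-\ii bt}}_j,\qquad R_j=R_j^0.
\end{equation}
Cauchy's formula says that
\begin{equation}
[w^{d_j+b}]\,\e^{A_j+F}=y_j^{-b}\,\e^{F(y_j)}R_j^b(F)\,[w^{d_j}]\,\e^{A_j}.
\label{cauchy}
\end{equation}

The exponential of the double sum in Eq.~\eqref{padded} is
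$\E\prod_j\e^{G(w_j)}$, so
\begin{equation}
\widetilde\Omega(d)=\E\prod_j[w^{d_j}]\,\e^{G(w)+B(w)+L_jf(w^2)}.
\end{equation}
The product is a polynomial in finitely many of the~$g_k$.  Since the degree
sum is even, it is unchanged by $G(w)\to G(-w)$, and we may restrict to
$g_1\ge0$ and multiply by two.  We then shift $g_k\to g_k+p_k/\sqrt k$.  This
adds $\sum_lf(y_lw)$ to $G(w)$ and multiplies the Gaussian density by
$\exp[-\sum_jG(y_j)-\frac12\sum_{j,l}f(y_jy_l)]$.  The same steps apply to any
nonnegative sequence $d+b$ with even sum.  Writing
$y^{-b}=\prod_jy_j^{-b_j}$, we obtain the exact formula
\begin{equation}
\widetilde\Omega(d+b)=2\widetilde W\,y^{-b}\,
\E\Bigl[\mathbf 1_{g_1\ge-p}\prod_jR_j^{b_j}(G+B)\Bigr],
\label{HS}
\end{equation}
where
\begin{equation}
\widetilde W=\exp\Bigl[-\tfrac12\sum_{j,l}f(y_jy_l)+\sum_jB(y_j)\Bigr]
\prod_j[w^{d_j}]\,\e^{A_j}.
\label{Wt}
\end{equation}
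When every $L_j=0$, we have $\widetilde W=W_\pm$.

We measure the size of a field by
\begin{equation}
\gamma(F)=\sup_{|w|\le1-1/(8N)}(1-|w|)\,|F'(w)|.
\end{equation}
Clearly $\gamma(B)\le1$.  By the Cauchy--Schwarz inequality,
\begin{equation}
\gamma\Bigl(\sum_ka_kw^k/\sqrt k\Bigr)\le\Bigl(\sum_ka_k^2\Bigr)^{1/2}.
\label{lip}
\end{equation}
The mean value inequality on discs of radius $(1-|w|)/2$ bounds
$\gamma(G)^{2k}$ by $C^kN^2$ times the integral of $[(1-|w|)|G'(w)|]^{2k}$ over
the unit disc.  That integral has expectation at most~$(Ck)^k$, and the choice
$k=\lceil\lambda\rceil$ gives $\E\gamma(G)\le C\sqrt\lambda$.  A 1-Lipschitz
function of independent standard normal variables exceeds its mean by $t\ge0$
with probability at most $\e^{-t^2/2}$~\cite{Led01}.  Hence, by
Eq.~\eqref{lip},
\begin{equation}
\Pr\bigl(\gamma(G)\ge C\sqrt\lambda+t\bigr)\le\e^{-t^2/2}.
\label{conc}
\end{equation}

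\subsection{A single vertex}
\label{single}
Fix a vertex with $\nu_j\ge\lambda^8$.  We drop the index~$j$, except on
$\nu_j$, and put $s=z(y)$, $\zeta=\e^{\ii t}-1$, and
\begin{equation}
\omega(t)=y\min\Bigl(1,\frac{t^2}{(1-y)^2}\Bigr),\qquad\mbox{so that}\qquad
\nu_j\omega(t)=V\min\bigl(t^2,(1-y)^2\bigr).
\end{equation}
For $|t|\le\pi$ we have
\begin{equation}
|\phi(t)|\le\e^{-c\nu_j\omega(t)},\qquad
\ln\phi(t)=-\tfrac12Vt^2+\Ord\Bigl(\frac{V|t|^3}{1-y}\Bigr).
\label{phi}
\end{equation}
Indeed, $\ln\phi=\sum_ka_ky^k(\e^{\ii kt}-1-\ii kt)$, where $a_k\ge0$ are the
Taylor coefficients of~$A$, and $\sum_kk^3a_ky^k\le CV/(1-y)$.  This gives the
second estimate.  For $|t|\ge\pi/2$ the term $k=1$ gives the first, because
$a_1=p\ge\nu_j/2$.  For $|t|\le\pi/2$ it follows from
\begin{equation}
-\ln|\phi(t)|=\tfrac12\sum_l\ln\bigl[1+4v(yy_l)\sin^2(t/2)\bigr]
+\tfrac12L\ln\bigl[1+4v(y^2)\sin^2t\bigr],
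\label{modphi}
\end{equation}
since each value of $v$ here is at most $(1-y)^{-2}$.

Call the vertex \textit{heavy} if $y\ge1/\lambda$, and \textit{light}
otherwise.  For a heavy vertex put $\tau=\lambda/\sqrt V$, which is less than
$1-y$.  For $|t|>\tau$ we have $\nu_j\omega\ge\lambda^2$, so $|\phi|$ is smaller
than any fixed power of~$1/N$.  For $|t|\le\tau$ the error term in
Eq.~\eqref{phi} is $\Ord(\delta)$, where
$\delta^2=\lambda^6/(\nu_jy)\le\min(1/\lambda,\lambda^8\eps)$.  Hence
$\re\phi\ge(1-C\delta^2)|\phi|$ on this interval.  It follows that
$P\asymp V^{-1/2}$ and
\begin{equation}
\frac1{2\pi P}\int_{-\tau}^\tau|\phi|\>\dd t\le1+C\lambda^8\eps.
\label{inner}
\end{equation}

For a light vertex, $a_k\le2p$ gives $d=py+\Ord(py^2)$, $V\asymp py$, and
$\eps\asymp y/p$.  Also $\nu_j\omega\asymp Vt^2$ on the whole circle.  Let
$\varpi_d=d^d\e^{-d}/d!$ be the largest probability that any Poisson law gives
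to the value~$d$.  From $[w^d]\,\e^A\ge p^d/d!$ we get
\begin{equation}
P\ge\varpi_d\,\e^{-Cpy^2}.
\label{poisson}
\end{equation}
Thus $P\asymp V^{-1/2}$ here too, by Eq.~\eqref{poisson} if $d\le\lambda$ and by
Eq.~\eqref{phi} if $d>\lambda$.  For both kinds of vertex, therefore,
\begin{equation}
\frac1P\int_{-\pi}^\pi|t|^k\e^{-c\nu_j\omega(t)}\>\dd t=\Ord(V^{-k/2}),
\qquad 0\le k\le4.
\label{mom}
\end{equation}

We need the first two moments of $\zeta$ more accurately.  We have the identity
\begin{equation}
z(q\e^{\ii t})=z(q)+\frac{v(q)\zeta}{1-z(q)\zeta},
\end{equation}
in which the denominator has modulus at least~1.  Applying it to each term of
$M(t)=y\e^{\ii t}A'(y\e^{\ii t})-d$ gives
\begin{equation}
M=V\zeta+U\zeta^2+\Ord(Vs^2|\zeta|^3),\qquad U=\Ord(Vs).
\end{equation}
For the term containing $L$ one replaces $\zeta$ by $2\zeta+\zeta^2$ and uses
$Lv(y^2)\le2Vs$, a consequence of $L\le p$.  When every $L_j=0$, the coefficient
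$U$ is the one in Eq.~\eqref{UV}.  Now $\phi'=\ii M\phi$, so integrating $\phi'$
and $(\zeta\phi)'$ around the circle gives $\av{M}=0$ and
$\av{1+\zeta+\zeta M}=0$.  By Eq.~\eqref{mom}, the first relation implies
$\av{\zeta}=\Ord(s/V)$.  The second relation, and then the first again, give
\begin{equation}
\av{\zeta^2}=-\frac{1+\Ord(\sqrt\eps)}{V},\qquad
\av{\zeta}=\frac U{V^2}+\Ord\Bigl(\frac{s\sqrt\eps}{V}\Bigr).
\label{zeta}
\end{equation}
These estimates hold even for a vertex of degree~1.

\subsection{Small fields}
Let $F$ be a field of size~$\gamma$.  We define $\alpha_j$, $\beta_j$, and
$Q_j$ as in Eqs.~\eqref{UV} and~\eqref{Q}, using $y_j$ and the present $U_j$
and~$V_j$.  Cauchy's estimates give $F^{(k)}(w)=\Ord(\gamma/(1-y)^k)$ for
$|w|\le y$ and $k=1,2,3$.  Hence $\alpha=\Ord(\gamma s)$ and
$\beta=\Ord(\gamma s^2)$, and for all~$t$,
\begin{equation}
\Delta=\Ord(\gamma s|\zeta|),\qquad
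\Delta=\alpha\zeta+\Ord(\gamma s^2|\zeta|^2),\qquad
\Delta=\alpha\zeta+\tfrac12\beta\zeta^2+\Ord(\gamma s^3|\zeta|^3).
\label{taylor}
\end{equation}
Since $\alpha$ is real and $s+s^2=v(y)$, we also have
\begin{equation}
|\re\Delta|\le C\gamma\,v(y)\,t^2.
\label{red}
\end{equation}

\begin{lemma}
\label{small}
If $\nu_j\ge\lambda^8(1+\gamma)^2$, then $R_j(F)>0$ and
\begin{equation}
\ln R_j(F)=Q_j+\Ord\bigl((1+\gamma)^3\eps_j^{3/2}\bigr)
=\Ord\bigl((1+\gamma)^2\eps_j\bigr).
\end{equation}
\end{lemma}

\pf Integrating $F'$ along two radii gives
$|\Delta|\le2\gamma f(y)\le C\gamma\lambda y$.  Together with Eq.~\eqref{red}
this shows that $\re\Delta\le C\gamma\lambda\omega$, so
$|\phi|\max(1,\e^{\re\Delta})\le\e^{-c\nu_j\omega}$.  By Eq.~\eqref{taylor},
\[
\e^\Delta=1+\alpha\zeta+\tfrac12(\beta+\alpha^2)\zeta^2
+\Ord\bigl((1+\gamma)^3s^3|t|^3\max(1,\e^{\re\Delta})\bigr).
\]
Averaging with Eqs.~\eqref{mom} and~\eqref{zeta} gives
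$R=1+Q+\Ord((1+\gamma)^3\eps^{3/2})$.  Finally $R$ is real,
$Q=\Ord((1+\gamma)^2\eps)$, and $(1+\gamma)^2\eps\le\lambda^{-8}$. \done

\subsection{Large fields}
For large fields the factors $R_j$ need not be positive, so we must show that
such fields contribute very little.  At a light vertex we cannot afford to take
absolute values inside the integral over~$t$.  We absorb the linear part of the
field by a change of scale instead.

\begin{lemma}
\label{light}
Let $j$ be light, with $\nu_j\ge\lambda^8$.  For every field $F$ with
$F'(0)\ge-p$,
\begin{equation}
|R_j(F)|\le\exp\bigl(C\eps_j\gamma+Cy_j^2\gamma^2/p\bigr),\qquad
\gamma=\gamma(F).
\end{equation}
\end{lemma}

\pf Put $\rho=1+F'(0)/p\ge0$.  Suppose first that $\gamma\le p/2$.  Then
$\rho=\e^a$ lies in $[\frac12,\frac32]$, and $a=\Ord(\gamma/p)$.  The function
\[
F_1(w)=A(w/\rho)-A(w)+F(w/\rho)
\]
has $F_1'(0)=0$, and $F_1''=\Ord(\gamma)$ for $|w|\le y$.  Rescaling $w$ in
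Eq.~\eqref{cauchy} gives $R(F)=\exp[ad+F_1(y)-F(y)]\,R(F_1)$.  The exponent is
\[
\sum_ka_ky^k(\e^{-ka}-1+ka)+F(y\e^{-a})-F(y)
=py(1+a-\e^a)+\Ord(y^2\gamma^2/p),
\]
whose main term is nonpositive.  The increment of $F_1$ has the form
$\Delta=\kappa\zeta+\Ord(\gamma y^2t^2)$, with $\kappa=\Ord(\gamma y^2)$ real.
Its real part is $\Ord(yVt^2)$, which is absorbed by the decay of~$\phi$.
Expanding $\e^\Delta$ to first order and using Eqs.~\eqref{mom}
and~\eqref{zeta}, we find $R(F_1)=1+\Ord(\eps\gamma+\eps y^2\gamma^2)$.  This
proves the bound.

Now suppose that $\gamma>p/2$.  Write $A+F=F(0)+\rho pw+H(w)$, where the $k$th
coefficient of $H$ is $\Ord(2^k\gamma)$ and vanishes for $k<2$.  Then
\[
PR(F)=[w^d]\,\e^{\rho py(w-1)}\,\e^{H(yw)-H(y)}.
\]
The first factor generates a Poisson law, so its coefficient of $w^{d-k}$ is at
most $\varpi_{d-k}\le\e^k\varpi_d$.  The coefficients $c_k$ of the second factor
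satisfy $\sum_k|c_k|\e^k\le\e^{C\gamma y^2}$.  By Eq.~\eqref{poisson},
$|R(F)|\le\e^{C\gamma y^2}$, and this is enough because
$\gamma\le2\gamma^2/p$. \done

\begin{lemma}
\label{large}
Suppose every $\nu_j\ge\lambda^{140}$, and let $b\in\mathbb Z^n$ have $r\le p$
nonzero entries.  With $\gamma=\gamma(G+B)$,
\begin{equation}
\E\Bigl[\mathbf 1_{g_1\ge-p}\,\e^\gamma\prod_j|R_j^{b_j}(G+B)|\Bigr]
\le(CN)^r\exp(\lambda^{21}).
\end{equation}
\end{lemma}

\pf At a light vertex with $b_j=0$ we use Lemma~\ref{light}.  At a light vertex
with $b_j\ne0$, Eqs.~\eqref{phi} and~\eqref{red} give
\[
|R_j^{b_j}|\le CN\sup_{|t|\le\pi}\e^{(C\gamma-cp)y_jt^2}
\le CN\e^{Cy_j\gamma^2/p}.
\]
The coefficients of $\gamma^2$ in all these bounds sum to $\Ord(1/\lambda)$,
since $y_j<1/\lambda$ and $r\le p$.

At a heavy vertex we take absolute values inside the integral and split it at
$|t|=\tau_j$.  By Eqs.~\eqref{inner} and~\eqref{red}, the inner part is at most
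$\exp[C\lambda^8\eps_j(1+\gamma)]$.  Expand the product, and let $S$ be the set
of heavy vertices that contribute their outer parts.  By Eq.~\eqref{sumeps}, the
product of the other factors and $\e^\gamma$ is at most
$(CN)^r\e^{\Xi(\gamma)}$, where
\[
\Xi(\gamma)=\lambda^{10}(1+\gamma)+C\gamma^2/\lambda.
\]
For $j\in S$, both $1/P_j$ and the contribution of $B$ to $\e^{\re\Delta_j}$
are $\Ord(N)$.  The term belonging to $S$ is thus at most $(CN)^{r+2|S|}$ times
the supremum, over angles $\tau_j\le|t_j|\le\pi$, of
\begin{equation}
\prod_{j\in S}|\phi_j(t_j)|\;
\E\Bigl[\mathbf 1_{g_1\ge-p}
\exp\Bigl(\Xi(\gamma)-\sum_k\frac{u_kg_k}{\sqrt k}\Bigr)\Bigr],\qquad
u_k=\sum_{j\in S}y_j^k(1-\cos kt_j).
\label{Sterm}
\end{equation}

Set $t_j=0$ for $j\notin S$, and write $\omega_j=\omega_j(t_j)$ and
$\omega=\sum_j\omega_j$.  We remove the linear term by the shift
$g_k\to g_k-u_k/\sqrt k$.  This changes $\gamma$ by at most
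$\sup_ku_k\le C\omega$, and it turns the constraint into $g_1\ge u_1-p$.  The
prefactor becomes $\e^{-\Phi}$, where
\begin{equation}
\Phi=\sum_k\frac1{2k}\sum_{j,l}(y_jy_l)^k(1-\cos kt_j\cos kt_l)
+\frac12\sum_jL_j\ln\bigl[1+4v(y_j^2)\sin^2t_j\bigr].
\label{Phi}
\end{equation}
Here we have used the fact that the inner double sum equals $2p_ku_k-u_k^2$.
By the Cauchy--Schwarz inequality and Eq.~\eqref{conc}, the
expression~\eqref{Sterm} is at most
\begin{equation}
\exp\bigl(-\Phi^*+C\lambda^{20}+C\lambda^{10}\omega+C\omega^2/\lambda\bigr),
\qquad \Phi^*=\Phi+\tfrac14\max(u_1-p,0)^2.
\label{Sbound}
\end{equation}

We claim that $\Phi^*\ge c\sum_j\nu_j\omega_j$.  Since
$1-\cos a\cos a'\ge\frac12(\sin^2a+\sin^2a')$, the first sum in Eq.~\eqref{Phi}
is at least
\[
\frac18\sum_{j,l}\ln\bigl[1+4v(y_jy_l)\sin^2t_j\bigr].
\]
As in Eq.~\eqref{modphi}, $\Phi$ therefore controls the terms $\nu_j\omega_j$
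with $|t_j|\le\pi/2$.  Next, all terms of Eq.~\eqref{Phi} are nonnegative, and
those with $k=1$ sum to $\frac12u_1(2p-u_1)$.  As $0\le u_1\le2p$, this gives
$\Phi^*\ge cpu_1$.  A vertex with $|t_j|>\pi/2$ contributes at least
$py_j\ge\frac12\nu_j\omega_j$ to~$pu_1$, so the claim follows.

The sum $\sum_j\nu_j\omega_j$ has three lower bounds.  It is at least
$\lambda^2|S|$, by the choice of~$\tau_j$.  It is at least
$\lambda^{140}\omega$, by hypothesis.  And it is at least $\omega^2/8$, by the
last inequality in Eq.~\eqref{nub} and $y_l\ge\omega_l$.  Inserting these in
Eq.~\eqref{Sbound}, we see that the term belonging to $S$ is at most
$(CN)^r\exp(C\lambda^{20}-c\lambda^2|S|)$.  Summing over $S$ completes the
proof, since $(1+\e^{-c\lambda^2})^n\le2$. \done

\subsection{The saddle point}
\label{saddle}
Suppose that $\nu_*=\min_j\nu_j\ge\lambda^{140}$, and let
$\widetilde I=\E\exp\sum_jQ_j$ for the field $G+B$.  By Eq.~\eqref{sumeps},
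\begin{equation}
-C\lambda(1+\gamma)^2\le\sum_jQ_j\le C\lambda\gamma.
\end{equation}
Equation~\eqref{conc} then shows that $\ln\widetilde I=\Ord(\lambda^2)$, and
that fields with $\gamma>\lambda^{22}$ contribute at most $\exp(-\lambda^{21})$
to~$\widetilde I$.  By Lemma~\ref{large}, they contribute no more than this in
absolute value to the expectation in Eq.~\eqref{HS} with $b=0$.

For $\gamma\le\lambda^{22}$ the constraint $g_1\ge-p$ holds automatically,
because $|g_1|\le\gamma$ and $p\ge\nu_*/2$.  Lemma~\ref{small} applies to every
vertex, and since $\eps_j\le1/\nu_*$ its error terms sum to
$\Ord(\lambda^{67}\nu_*^{-1/2})$.  Hence
\begin{equation}
\widetilde\Omega(d)=2\widetilde W\widetilde I\,
\bigl[1+\Ord(\lambda^{67}\nu_*^{-1/2})\bigr].
\label{asym}
\end{equation}
Taking every $L_j=0$ proves Theorem~\ref{sharp}.

\section{Condensed networks}
A condensate makes $\nu_j$ small for a few vertices.  We cure this by giving
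the vertices of highest degree many species of self-edge, among which the
condensate is shared out.

\subsection{Spreading the condensate}
Let $L=\lceil\lambda^{141}\rceil$.  If $n\le L^3$, Theorem~\ref{all} holds
because $\ln\Omega_\pm$ and $\ln W_\pm$ are both $\Ord(n^2\lambda)$.  For
$W_\pm$ this follows from $x_1^{d_j}\le h_{d_j}(x)\le(N+1)^n$ and
$N\le n^2z(x_1^2)\le n^2/\ln(1/x_1^2)$.  Theorem~\ref{local} is then trivial for
large enough~$K$.  We may therefore assume that $n>L^3$.

Set $L_j=L$ for $j\le L^3$, and $L_j=0$ otherwise.  If $p<L$, the equations for
$y$ would give $y_j\ge1/(4L)$ for all~$j$, and hence $p\ge L^2/4$, a
contradiction.  So $L\le p$, as required in Sec.~\ref{general}.

We check that every $\nu_j\ge cL$.  If $y_j\le\frac12$, this follows from
Eq.~\eqref{nub}.  If $y_j>\frac12$ and $j\le L^3$, it follows from
$V_j\ge4Lv(y_j^2)$.  In the remaining case consider any $i\le L^3$.  If
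$y_i<y_j$, the inequality $d_i\ge d_j$ implies
\begin{equation}
2Lz(y_i^2)\ge z(y_j^2)-z(y_iy_j),
\end{equation}
so $(2L+1)z(y_i)\ge z(y_j^2)\ge z(y_j)/3$.  Since $v(q^2)\ge z(q)^2/4$, we get
$v(y_iy_j)\ge cz(y_j)^2/L^2$, and this is also true if $y_i\ge y_j$.  Summing
over the $L^3$ values of $i$ gives $\nu_j\ge cL$.  Thus Lemma~\ref{large} and
Eq.~\eqref{asym} apply.

The extra species change the count only a little:
\begin{equation}
\Omega_\pm(d)\le\widetilde\Omega(d)\le(N+1)^{L^4}\,\Omega_\pm(d).
\label{compare}
\end{equation}
Each of the $L^4$ species has at most $N+1$ possible occupation numbers, so it
is enough to show that $\Omega_\pm(d-b)\le\Omega_\pm(d)$ whenever $b\ge0$ has
even sum.  For $\Omega_+$ we simply add a fixed multigraph with degrees~$b$.
The same works for $\Omega_-$ unless some $b_i$ exceeds the sum of the other
entries.

It is here that we use $d_1=d_2$.  It provides a vertex $k\ne i$ with
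$d_k\ge d_i$, so that $d_k-b_k\ge d_i-b_i+2$.  Moving one unit from $b_i$ to
$b_k$ cannot decrease $\Omega_-(d-b)$.  To see this, fix $\sigma_{ik}$, the
edges avoiding $i$ and~$k$, and the sums $t_l=\sigma_{il}+\sigma_{kl}$ for
$l\ne i,k$.  The number of completions is a coefficient of the symmetric
unimodal polynomial $\prod_l(1+w+\dots+w^{t_l})$, and the move brings us closer
to its middle.  Repeating the move until $b_i$ equals the sum of the other
entries proves Eq.~\eqref{compare}.

\subsection{The entropy}
We now know that $\ln\Omega_\pm(d)=\ln\widetilde W+\Ord(\lambda^C)$.  It remains
to compare $\widetilde W$ with~$W_\pm$.  The change in the mean field is
\begin{equation}
D(w)=\sum_l\bigl[f(y_lw)-f(x_lw)\bigr]=\sum_k\frac{\delta_kw^k}{k},\qquad
\delta_k=\sum_l(y_l^k-x_l^k).
\end{equation}
Put $\|D\|^2=\sum_k\delta_k^2/k$, and let
$\mathcal K(q,q')=z(q)\ln(q/q')+f(q')-f(q)\ge0$ be the relative entropy of two
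geometric laws.  Expanding the square and using Eq.~\eqref{fug}, we find
\begin{equation}
\tfrac12\|D\|^2+\sum_{j,l}\mathcal K(x_jx_l,y_jx_l)
=\Psi(y)-\Psi(x)\le L^4\ln(N+1).
\label{breg}
\end{equation}
The inequality holds because $y$ minimizes $\Psi(y)+\sum_jL_jf(y_j^2)$.  By
Eq.~\eqref{lip}, $\gamma(D)\le\|D\|\le\lambda^C$.  Also
$|D(w)|\le\|D\|f(w^2)^{1/2}\le\lambda^C$ at each of the points $x_j$ and~$y_j$.

We apply Lemma~\ref{small} to the original model, with $D$ as the field.  In
that model $\nu_j\ge\sqrt j/8$, so the lemma is available for all $j>J$, where
$J\ge L^3$ is a suitable fixed power of~$\lambda$.  For these vertices
Eq.~\eqref{cauchy} gives
\begin{equation}
\ln[w^{d_j}]\,\e^{A_j}=\ln h_{d_j}(x)+D(x_j)+\mbox{error},
\label{stab}
\end{equation}
and the errors sum to $\Ord(\lambda^C)$ by Eq.~\eqref{sumeps}.

For each $j\le J$, Eq.~\eqref{stab} holds with error $\Ord(\lambda^C)$.  Indeed,
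in either model the logarithm of the coefficient is
\begin{equation}
\min_{0<w<1}\bigl[A_j(w)-d_j\ln w\bigr]+\ln P_j.
\end{equation}
The two minima are attained at $x_j$ and~$y_j$, and at those points the two
functions $A_j$ differ by $\Ord(\lambda^C)$.  Moreover
$\ln P_j=\Ord(\lambda)$ in both models.  With the extra species this was shown
in Sec.~\ref{single}.  Without them, $P_j$ is the probability that a sum of
independent geometric variables equals its mean~$d_j$.  Such a sum has a
log-concave law, so by Jensen's inequality $-\ln P_j$ is at most its entropy,
which is at most $1+\ln(d_j+1)$.

Substituting Eq.~\eqref{stab} into Eq.~\eqref{Wt} gives
\begin{equation}
\ln\frac{\widetilde W}{W_\pm}
=-\tfrac12\|D\|^2\pm\sum_k\frac{\delta_{2k}}{2k}+\Ord(\lambda^C).
\end{equation}
The terms with $k\le N^2$ sum to $\Ord(\|D\|\sqrt\lambda)$, by the
Cauchy--Schwarz inequality.  The others sum to $\Ord(1)$, since $x_j^2$ and
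$y_j^2$ are at most $N/(N+1)$.  This proves Theorem~\ref{all}.

\subsection{Occupation numbers}
Finally we prove Theorem~\ref{local}, writing $\Omega$ for~$\Omega_\pm$.
Lemma~\ref{large} and Eqs.~\eqref{HS}, \eqref{asym}, and~\eqref{compare} show
that, for a fixed power $\Lambda\ge\lambda$ of~$\lambda$,
\begin{equation}
\Omega(d+b)\le\e^{r\Lambda}\,y^{-b}\,\Omega(d)
\label{star}
\end{equation}
whenever $b$ has $r\le\frac12\sqrt n$ nonzero entries.  We choose $\Lambda$
larger than the right side of Eq.~\eqref{breg} as well.

Fix $i<j$ and put $\eta=j^{-1/13}$.  We may assume $\Lambda\le1/\eta$, since the
theorem is otherwise trivial, and we will obtain an error~$\Ord(\eta)$.  It is
enough to treat the values of $m$ for which $m=1$ or $x_j^m\ge\eta^2$.  The
largest such value has $x_j^m<\eta$, so all greater values follow by
monotonicity.

Relative entropy dominates squared Hellinger distance, so
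$\mathcal K(q,q')\ge(q^{m/2}-q'^{\,m/2})^2$.  Our choice of $m$ ensures that
$\sum_lx_l^m\ge\frac12\sqrt j$, and Eq.~\eqref{breg} therefore gives
\begin{equation}
|x_a^m-y_a^m|\le2\Bigl(\Lambda\Big/\sum_lx_l^m\Bigr)^{1/2}=\Ord(\eta^{5/2})
\label{xy}
\end{equation}
for every vertex~$a$.

Let $\Gamma$ be the simple graph formed by the pairs of distinct vertices with
multiplicity at least~$m$.  Let $k_a$ be the degree of $a$ in~$\Gamma$, and put
$T=\sum_ak_a$.

\begin{lemma}
\label{thr}
With probability $1-\Ord(\eta)$, we have $T\ge\eta^{-8}$ and
$k_a/\sqrt T=y_a^m+\Ord(\eta)$ for $a=i,j$.
\end{lemma}

\pf We first bound~$T$.  Suppose that $m=1$ and $T<n/2$.  Then at least
$r=\lceil n/2\rceil$ vertices carry only self-edges.  Take the first $r$ of
them, remove one self-edge from each, and join them in a cycle.  There are
$(r-1)!/2$ ways to do this.  Each result arises at most twice, because the cycle
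is a component containing at least half of the vertices.  So
$\Pr(T<n/2)\le4/(r-1)!$, which suffices.

Suppose instead that $x_j^m\ge\eta^2$.  Then $y_a^m\ge\eta^2/2$ for $a\le j$, by
Eq.~\eqref{xy}.  Among these vertices fix $k=\lceil\eta^{-2}\rceil$ disjoint
groups of size $t=\lceil120\eta^{-4}\rceil$, making $r=kt\le\frac12\sqrt n$
vertices in all.  Choose a perfect matching between every two groups, and add
$m$ to each of the $M=r(k-1)/2$ matched pairs.  There are at least $(t/\e)^M$
choices, and all produce the same change $b$ in the degrees, with
$y^{-b}\le(4/\eta^4)^M$.  If $T\le2M$, the new graph $\Gamma$ has at most $2M$
edges, so each result arises at most $4^M$ times.  By Eq.~\eqref{star},
\[
\Pr(T\le2M)\le\e^{r\Lambda}\Bigl(\frac{16\e}{t\eta^4}\Bigr)^M
\le\e^{r\Lambda-M}\le\e^{-M/2}.
\]
Since $2M\ge\eta^{-8}$, the first assertion follows.

Now let $\ell=\lceil\eta^{-3}\rceil$, and consider the multigraphs with
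specified values of $k_a$ and~$T$.  Choose a sequence of $\ell$ distinct edges
of $\Gamma$ that avoid~$a$, each with an orientation $(u,u')$.  For each one,
subtract $m$ from $\sigma_{uu'}$ and add $m$ to $\sigma_{au}$ and
$\sigma_{au'}$.  This raises $d_a$ by $2\ell m$ and changes no other degree.
There are at least $(T-2k_a-2\ell)^\ell$ choices if $T>2k_a+2\ell$, and each
result arises at most $(k_a+2\ell)^{2\ell}$ times.

The reverse operation can be applied to any sequence of $2\ell$ distinct
neighbors of $a$ in~$\Gamma$.  There are at least $(k_a-2\ell)^{2\ell}$ choices
if $k_a>2\ell$, and each result arises at most $(T+2\ell)^\ell$ times.  Under
these respective conditions, Eq.~\eqref{star} bounds the probability of the
specified values by
\[
\e^\Lambda\biggl[\frac{(k_a+2\ell)^2}{y_a^{2m}(T-2k_a-2\ell)}\biggr]^\ell
\qquad\mbox{and}\qquad
\e^\Lambda\biggl[\frac{y_a^{2m}(T+2\ell)}{(k_a-2\ell)^2}\biggr]^\ell.
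\]
There are at most $N^3$ pairs of values.  Those for which one of these bounds
applies with a bracket less than $\e^{-\eta}$ have total probability at most
$N^3\e^{\Lambda-\eta\ell}=\Ord(\eta)$.  All the others satisfy
$k_a=[1+\Ord(\eta)]\,y_a^m\sqrt T+\Ord(\ell)$, which gives the second assertion
when $T\ge\eta^{-8}$. \done

One more switching isolates the pair $i,j$.  Let $u,u'$ range over distinct
vertices other than $i$ and~$j$.  Subtract $m$ from $\sigma_{ij}$ and
$\sigma_{uu'}$, and add $m$ to $\sigma_{iu}$ and $\sigma_{ju'}$.  This preserves
all degrees.  It is a bijection from the triples $(\sigma,u,u')$ with
$ij,uu'\in\Gamma$ to those with $iu,ju'\in\Gamma$.

Give each triple the weight $1/Z$, where $Z=\max(T,k_i^2,k_j^2,\eta^{-8})$.  The
switching changes $T$, $k_i$, and $k_j$ by $\Ord(1)$, so it changes the weight
by a factor $1+\Ord(\eta^4)$.  A given $\sigma$ lies in
$T\mathbf 1_{\sigma_{ij}\ge m}+\Ord(\sqrt Z)$ triples of the first kind and
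$k_ik_j+\Ord(\sqrt Z)$ of the second.  Averaging over~$\sigma$,
\begin{equation}
\E\Bigl[\frac TZ\,\mathbf 1_{\sigma_{ij}\ge m}\Bigr]
=\E\Bigl[\frac{k_ik_j}{Z}\Bigr]+\Ord(\eta^4).
\end{equation}
Both random variables lie in $[0,1]$.  On the event of Lemma~\ref{thr} we have
$T/Z=1+\Ord(\eta)$ and $k_ik_j/Z=(y_iy_j)^m+\Ord(\eta)$.  Together with
Eq.~\eqref{xy}, this proves Theorem~\ref{local}.

\section{Conclusions}
The fugacities of the bosonic graph are defined by fixing the degrees on
average, but we have seen that they also describe the ensemble in which the
degrees are fixed exactly.  If self-edges are allowed, or if the two largest
degrees are equal, they give the entropy to within a fixed power of~$\ln N$.
They also give the distribution of each edge multiplicity, up to a vanishing
additive error, outside a set of polylogarithmically many vertices.  When $\nu$
exceeds a sufficiently large power of $\ln N$, they give the number of
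multigraphs asymptotically.

The exponents in our bounds are large, and we have made no attempt to optimize
them, so the theorems are asymptotic statements and give no useful numerical
guarantee at ordinary sizes.  We have not determined the law of the condensate
itself, and we have not treated condensed networks without self-edges when
$d_1>d_2$.  It would be interesting to know whether the error in
Theorem~\ref{all} is really $\Ord(\ln N)$, and whether the factor $\lambda^K$
can be removed from Theorem~\ref{local}.  Contingency tables and simple graphs
have similar integral representations, but with complex fields, and would need a
different treatment of the large fields.

\end{document}
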